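\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TC}{\mathrm{TC}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Prob}{\text{\upshape Pr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Pemp}{\hat P_n}
\newcommand{\dkl}[2]{\mathrm{D}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\om}{\omega_{\cA}}
\newcommand{\muA}{\mu_{\cA}}
\newcommand{\Qs}{Q^{\ast}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dent}{\mathrm{h}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
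\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\law}{law}

\title{A Gaussian cost approximates the dependence\\ in convex deviation events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponent of a deviation event is a rate plus a dependence term, the total correlation of the conditioned sample.
This paper identifies the second term when the event is a convex constraint on $N$ bounded statistics of $n$ draws from $K$ letters.
Up to an explicit error and a shift of the boundary, it is the least relative entropy that confines a Gaussian vector to the constraint set without moving its mean.
Counted in draws, the shift must exceed the square roots of the dependence and of an effective dimension by a polylogarithmic factor.
The sizes $K$ and $N$ otherwise enter only through their logarithms, and the event may be exponentially rare.
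The Gaussian cost is within a factor of two of the small-ball exponent of the symmetric core of the set.
For a polyhedral event with an interior condition, one minimization gives the gap between the exponent and Sanov's rate, up to a polylogarithmic term and logarithmic factors in its value and its resolution.
When the effective dimension grows polynomially with the resolution, a convex Gaussian problem gives that gap with a power-saving error.
For a stochastic-dominance event on a grid of any fixed dimension, the gap and the dependence are $n^{1/3+o(1)}$, and each is asymptotic to its Gaussian expression.
\end{abstract}

\section{Introduction}
\label{sec:intro}

On a convex set $\cA$ of distributions, the probability that the empirical measure $\Pemp$ lands in $\cA$ is at most $e^{-n\dkl{\Qs}{P}}$, where $\Qs$ is the information projection of the population $P$ \cite{csiszar1984}.
With a fixed number of constraints and a nonempty interior, this bound loses a power of $n$ \cite{ney1983}.
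With many constraints it can lose far more, and the loss depends on the shape of $\cA$ near $\Qs$ \cite{dinwoodie1992}.

Balsubramani \cite{source} studies the role of that shape through the identity
\begin{equation}
\label{eq:split}
  -\log\Prob_P(\Pemp\in\cA) \;=\; n\,\dkl{\om}{P} + \TC(\cA)
\end{equation}
which goes back to \cite{csiszar1984}.
Here $\om$ is the law of one draw given the event, and $\TC(\cA)$ is the total correlation of the conditioned sample.
That paper computes the limit of $\TC(\cA)$ for a half-space a fixed number of standard errors from the mean.
For a general convex set on $K$ letters its estimate comes from the method of types, with an error $K\log(n+1)$.
The error is too large to be informative once $K$ is comparable to $n$, and it does not indicate which feature of the set produces the dependence.

This paper identifies that feature.
Let $\cA$ be a convex constraint on $N$ bounded statistics.
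Replace their centered sums by a Gaussian vector of the same covariance under $\om$, and ask for the cheapest law, in relative entropy, that satisfies the constraint and keeps the mean at zero.
Its cost $\tau$ approximates $\TC(\cA)$ from both sides, after a shift of the boundary (Theorem~\ref{thm:main}).
If $s$ bounds the two costs and the effective dimension of the statistics at the resolution of the shift, a shift by $\Delta\gg\sqrt s$ draws gives an error $s^{3/2}/\Delta$, up to logarithms.
Nothing is assumed about the size of the rate.
Thus in \eqref{eq:split} the rate keeps its non-Gaussian form, while the dependence can be computed from a covariance matrix.

The Gaussian cost has a geometric reading.
Intersect the constraint set with its reflection through the conditioned mean.
The Gaussian small-ball exponent of this symmetric core lies between $\tau$ and $2\tau$ (Proposition~\ref{prop:core}).

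Section~\ref{sec:poly} removes the unknown marginal $\om$ from the answer for polyhedral events.
A sample can satisfy many inequalities by drifting further inside the set, which costs rate, or by suppressing its fluctuations, which costs dependence.
Under an interior condition, the best balance of the two gives the gap above Sanov's rate up to logarithmic losses (Theorem~\ref{thm:order}).
Under a polynomial growth condition on the effective dimension, it gives the second term of Sanov's theorem with a power-saving error (Theorem~\ref{thm:second}).
Section~\ref{sec:dominance} applies this to a multivariate stochastic-dominance event, whose dependence is $n^{1/3+o(1)}$.
All the errors contain a power of a logarithm, so the results are informative when the dependence is larger than polylogarithmic.
Section~\ref{sec:related} compares them with earlier work, and Appendix~\ref{app:proofs} has the proofs.

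\section{Setup}
\label{sec:setup}

\subsection{Convex events and their dependence}

The alphabet $\cX$ has $K\ge2$ letters, and $P$ has smallest mass $p_{\min}>0$.
Fix statistics $f=(f_1,\ldots,f_N):\cX\to[0,1]^N$.
For $v\in\RR^{\cX}$ put $\ip{f}{v}=\sum_xv(x)f(x)$, and for a sample $Z_1,\ldots,Z_n$ put $S=\sum_if(Z_i)=n\ip{f}{\Pemp}$.
A closed convex set $C\subseteq\RR^N$ defines the event $\cA=\{t:n\ip{f}{t}\in C\}$.
For a distribution $Q$, the same set seen from the mean under $Q$ is $C_Q:=C-n\ip{f}{Q}$.

If a law $\rho$ on $\cX^n$ has all its one-coordinate marginals equal to $Q$, its total correlation is $\TC(\rho):=\dkl{\rho}{Q^{\otimes n}}$, and for every distribution $Q'$
\begin{equation}
\label{eq:chain}
  \dkl{\rho}{Q'^{\otimes n}}=n\,\dkl{Q}{Q'}+\TC(\rho)
\end{equation}
When the event has positive probability, $\muA$ is $P^{\otimes n}$ conditioned on it, $\om$ is the marginal of $\muA$, and $\TC(\cA):=\TC(\muA)$.
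Equation~\eqref{eq:split} is \eqref{eq:chain} at $\rho=\muA$ and $Q'=P$.

One parameter collects the logarithms.
Throughout, $c_0$ is a sufficiently large absolute constant and $\ell$ is any number with
\[
  \ell\ \ge\ c_0\log\bigl(KNn\log(3/p_{\min})\bigr)
\]
Inequalities between vectors hold coordinatewise.
For $u\ge0$ write $B_u=\prod_j[-u_j,u_j]$ and $u_{\min}=\min_ju_j$.

\subsection{The Gaussian cost}

For a reference distribution $R$ on $\cX$, let $\Sigma_R:=n\Cov_R(f)$ and let $G$ have the law $\gamma_R:=N(0,\Sigma_R)$.
The \emph{Gaussian cost} of a closed convex set $C$ is
\[
  \tau_R(C):=\sup_{\theta\in\RR^N}\Bigl(-\log\EV\bigl[\ind\{G\in C\}\,e^{\theta\cdot G}\bigr]\Bigr)
\]

\begin{lemma}[Confinement at a fixed mean]
\label{lem:primal}
$\tau_R(C)$ is the infimum of $\dkl{\rho}{\gamma_R}$ over compactly supported laws $\rho$ on $C$ with mean zero.
\end{lemma}

The limit $\log(1/\bar\Phi(z))-m(z)^2/2$ that \cite{source} finds for the dependence of a half-space is the Gaussian cost of a half-line.

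\subsection{The effective dimension}

For $u\ge0$, the \emph{effective dimension} $d_R(u)$ is the least dimension of a space $\mathcal V$ of functions on $\cX$ such that
\[
  \min_{g\in\mathcal V}\ n\Var_R(f_j-g)\le u_j^2\qquad\text{for every }j
\]
It counts the linear statistics needed to predict each $S_j$ with standard error $u_j$.
It decreases in $u$ and is at most $\min(K-1,N)$.

\section{Results on a convex event}
\label{sec:convex}

\subsection{The Gaussian approximation}

The first part of the theorem turns any sample confined to $C$ into a confined Gaussian vector.
The second part goes in the other direction.

\begin{theorem}[Gaussian dependence]
\label{thm:main}
Let $C\subseteq\RR^N$ be closed and convex, and let $Q$ and $R$ be distributions on $\cX$.
Let $u\in(0,\infty)^N$ and $s$ satisfy
\begin{equation}
\label{eq:hyp}
  s\ge\ell\,\bigl(1+d_R(u/\ell)\bigr),\qquad n\,\dkl{Q}{R}\le s,\qquad \varepsilon:=\frac{\ell^3\sqrt s}{u_{\min}}\le1
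\end{equation}
\begin{enumerate}
  \item[(i)] If an exchangeable law $\rho$ on $\cX^n$ has marginal $Q$, with $\rho(S\in C)=1$ and $\TC(\rho)\le s$, then
  \[
    \tau_R(C_Q+B_u)\le\TC(\rho)+\varepsilon s+\ell
  \]
  \item[(ii)] If $\tau_R(C_Q)\le s$, then
  \[
    -\log\Prob_P(S\in C+B_u)\le n\,\dkl{Q}{P}+\tau_R(C_Q)+\varepsilon s+\ell
  \]
\end{enumerate}
\end{theorem}

The rate in (ii) has coefficient one and does not enter the error.
It can therefore be subtracted from \eqref{eq:split}, however large it is.

\begin{corollary}[Two-sided bound]
\label{cor:sandwich}
Let the event $\cA$ defined by $C$ have positive probability, write $\omega=\om$, and assume \eqref{eq:hyp} with $Q=R=\omega$.
Let $C'$ be closed and convex with $C'+B_u\subseteq C$.
If $\TC(\cA)$ and $\tau_\omega(C'_\omega)$ are at most $s$, then
\[
  \tau_\omega(C_\omega+B_u)-\varepsilon s-\ell\ \le\ \TC(\cA)\ \le\ \tau_\omega(C'_\omega)+\varepsilon s+\ell
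\]
\end{corollary}

The square root in \eqref{eq:hyp} cannot be replaced by a smaller power.
Let $H$ be a $K\times K$ Hadamard matrix with $K\ge100$, let $f_j(x)=(1+H_{jx})/2$, let $P=Q=R$ be uniform, and let $n$ be an odd multiple of $K/2$.
Every count is at least $1/2$ from its mean, so every sample has $\|S-\EV S\|_\infty\ge\sqrt K/4$.
With $u_j=\sqrt K/10$ and $C=\EV S+B_u$, the event in (ii) is empty.
Yet $s=\ell(1+K)$ bounds the Gaussian cost (Proposition~\ref{prop:bracket}), and $u_{\min}$ is of order $\sqrt{s/\ell}$.

\subsection{The symmetric core}

The \emph{symmetric core} of $C$ is $C\cap(-C)$, and its small-ball exponent is $\phi_R(C):=-\log\gamma_R(C\cap(-C))$.
The next statement follows from the Gaussian correlation inequality for centered convex sets \cite{nakamura2025}.

\begin{proposition}[Cost and core]
\label{prop:core}
For every closed convex $C$, $\ \tau_R(C)\le\phi_R(C)\le2\,\tau_R(C)$.
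\end{proposition}

The left inequality is an equality on symmetric sets.
The ratio $\phi_R/\tau_R$ tends to two on a half-line whose endpoint recedes from the origin.
Within the shift and the error of Corollary~\ref{cor:sandwich}, the dependence of a convex event is thus fixed to a factor of two by the largest part of $C$ that is symmetric about the conditioned mean.

\section{Results on a polyhedral event}
\label{sec:poly}

From here on the event is $\{S\le b\}$ for a vector $b$, and it has positive probability.
Sanov's rate at thresholds $b'$ is
\[
  I(b'):=\min\{n\,\dkl{Q}{P}:n\ip{f}{Q}\le b'\}
\]
a convex function of $b'$, infinite when no $Q$ is feasible.
The reference law is the minimizer $\Qs$ at $b$, and it is dropped from the notation.
Write $\tau(m)$ and $\phi(m)$ for the values on the set $\{y:y\le m\}$, so that $\phi(m)=-\log\Prob(|G_j|\le m_j\text{ for all }j)$.
The \emph{margins} of the event are $m_{\cA}:=b-n\ip{f}{\om}\ge0$, and its \emph{gap} is
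\[
  \cG:=-\log\Prob_P(S\le b)-I(b)
\]
The Pythagorean inequality \cite{csiszar1975} states that $n\,\dkl{Q}{\Qs}\le n\,\dkl{Q}{P}-I(b)$ for $Q\in\cA$.
With \eqref{eq:split} it gives
\begin{equation}
\label{eq:gap}
  n\,\dkl{\om}{\Qs}+\TC(\cA)\le\cG
\end{equation}

\subsection{The order of the gap}

Call a sequence of indices \emph{$m$-separated} if, for each index $j$ in it, the standard deviation of $G_j$ given the coordinates at the earlier indices exceeds $2m_j$.

\begin{proposition}[Dimension bracket]
\label{prop:bracket}
Let $m\ge0$.
An $m$-separated sequence of length $d(2m)$ exists, and any $m$-separated sequence of length $k$ forces $\tau(m)\ge k/2$.
If $m_{\min}\ge1$, then $\tau(m)\le\phi(m)\le\ell\,(1+d(m/\ell))$.
These statements hold for every reference law.
\end{proposition}

Retreating from the constraints by $u$ costs $I(b-u)-I(b)$ in rate.
It leaves about $d(u)$ directions whose fluctuations must be suppressed.
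For $t>0$ set
\[
  \Theta(t):=\inf_{u\ge0}\ \bigl\{I(b-u)-I(b)+d(tu)\bigr\}
\]

\begin{theorem}[Rate against dimension]
\label{thm:order}
Suppose that, for some $\Lambda\ge1$, $I(b-y\ind)-I(b)\le\Lambda y$ whenever $0\le y\le n/\Lambda$.
If $n\ge\Lambda^2\ell^{12}$, then
\[
  \tfrac1{12}\,\Theta(4)-\Lambda^2\ell^{12}\ \le\ \cG\ \le\ 12\,\ell\,\Theta\bigl(\tfrac1{4\ell}\bigr)+\Lambda^2\ell^{12}
\]
\end{theorem}

The hypothesis is an interior condition.
By convexity it holds if some $Q$ has $\ip{f}{Q}\le b/n-\eta\ind$, with $\Lambda=\max(1,1/\eta,\dkl{Q}{P}/\eta)$.

\subsection{The second term of Sanov's theorem}

Replacing the count of directions by the Gaussian cost gives
\[
  \Psi:=\inf_{m\ge0}\ \bigl\{I(b-m)-I(b)+\tau(m)\bigr\}
\]
This is a convex problem, since $\tau$ is convex in $m$ by Pr\'ekopa's theorem.
It involves only Sanov's rate function and the covariance of $f$ under $\Qs$.

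\begin{theorem}[Two-term expansion]
\label{thm:second}
Fix $p\ge0$.
Consider a sequence of polyhedral events, in which $n$, $\cX$, $P$, $f$ and $b$ may all vary, with numbers $s\to\infty$ such that $\ell=s^{o(1)}$.
Suppose that there are vectors $a\ge s\ind$ with
\[
  I(b-2a)-I(b)\le s^{1+o(1)},\qquad \sup_{0<t\le1}t^p\,d(ta)\le s^{1+o(1)}
\]
Put $c=1/(4+3p)$.
Then
\begin{align*}
  -\log\Prob_P(S\le b)&=n\,\dkl{\Qs}{P}+\Psi+O\bigl(s^{1-c+o(1)}\bigr)\\
  \TC(\cA)&=\tau\bigl(m_{\cA}+s^{-c}a\bigr)+O\bigl(s^{1-c+o(1)}\bigr)
\end{align*}
and $\Psi\le s^{1+o(1)}$.
\end{theorem}

The natural choice of $s$ is the scale at which the cost of retreating equals the number of directions left to suppress.
When $\Psi$ is of that order, the first formula gives $\cG/\Psi\to1$.

\section{A deviation event of stochastic dominance}
\label{sec:dominance}

Fix a dimension $r\ge1$.
Let $L$ be the power of two with $n\le L<2n$, let $\cX=\{1,\ldots,L\}^r$, and let $R$ be uniform on $\cX$.
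For $j$ in the window $T=\{L/4+1,\ldots,L/2\}^r$, put $f_j(x)=\ind\{x\le j\}$ and $b_j=n\ip{f_j}{R}$.
The event $\{S\le b\}$ says that the empirical distribution function lies below that of $R$ throughout the window.
Take $P(x)\propto\exp\bigl(|T|^{-1}\sum_jf_j(x)\bigr)$.
Then $\Qs=R$, every constraint is active at the projection, and the exponent is of order $n$.

\begin{corollary}[Cube-root dependence]
\label{cor:dominance}
For every fixed $r$, as $n\to\infty$, both $\cG$ and $\TC(\cA)$ are $n^{1/3+o(1)}$, and
\[
  \frac{\cG}{\Psi}\longrightarrow1,\qquad\frac{\TC(\cA)}{\tau(m_{\cA}+n^{3/10}\ind)}\longrightarrow1
\]
\end{corollary}

The method of types has an error of order $n^r\log n$ on this event.
The true exponent $1/3$ does not depend on $r$.
A retreat by $y$ draws costs a rate of order $y$ and leaves $n^{1+o(1)}/y^2$ directions to suppress, in every dimension.

\section{Relation to existing results}
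\label{sec:related}

\paragraph{The dependence term.}
The question of how the geometry of a set determines $\TC(\cA)$ is taken from \cite{source}.
That paper treats faces, symmetric sets and partitions exactly, and half-spaces and smooth convex sets asymptotically on a fixed alphabet.
Its limiting constants are finer than the errors here.
The present results concern the complementary range, in which many constraints matter at once.
Lemma~\ref{lem:label} is a version of its partition identity in which the label is a noisy observation.

\paragraph{Dominating points.}
In a fixed dimension the prefactor for a convex set is bounded in \cite{ney1983} and computed under regularity conditions in \cite{iltis1995,andriani1997}.
Dominating points and the associated change of measure extend to infinite dimensions \cite{dinwoodie1992,einmahl1996,kuelbs2000}.
They express the gap as an expectation under the projection.
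Theorems~\ref{thm:order} and~\ref{thm:second} evaluate that expectation on the logarithmic scale, for growing numbers of constraints and without smoothness of the boundary.

\paragraph{Gaussian approximation.}
Central limit theorems with logarithmic dependence on the number of constraints \cite{cck2017} have additive errors, which are much larger than the probabilities considered here.
For distribution functions on the line, the coupling of \cite{kmt1975} has exponential tails and is an alternative route to Gaussian calculations.
The exponent $1/3$ is familiar there from Brownian motion held above a curved barrier \cite{ferrari2005}.
Theorem~\ref{thm:main} needs no order structure on the statistics, and it compares relative entropies without constructing a coupling.

\paragraph{Small balls.}
Proposition~\ref{prop:core} is a Gaussian analogue of the volume inequality of Milman and Pajor \cite{milman2000}.
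Its substance is the extension by Nakamura and Tsuji \cite{nakamura2025} of Royen's correlation inequality \cite{royen2014}.
Small-ball exponents of symmetric sets are described by covering numbers and local Gaussian widths \cite{kuelbsli1993,mourtada2026}, and those descriptions apply to $\phi$.

\paragraph{Sources of the proof.}
Decomposing a law by a noisy linear observation is the form of stochastic localization used in \cite{eldan2020,elalaoui2022}.
The weights of the observation solve a determinant problem of the kind used in optimal design \cite{kiefer1960}.
The sub-Gaussian bound in Lemma~\ref{lem:lower} is of the kind known for sine-Gordon measures \cite{frohlich1978}.
The feedback in Lemma~\ref{lem:upper} imitates the F\"ollmer drift \cite{lehec2013} of a Gaussian law.
Lemma~\ref{lem:clip} combines Maurey's random sparsification \cite{pisier1981} with displacement convexity \cite{mccann1997}.

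\appendix

\section{Proofs}
\label{app:proofs}

Constants implied by $O(\cdot)$ in the proof of Theorem~\ref{thm:main} are absolute and do not depend on $c_0$.
Besides the Donsker--Varadhan inequality $\dkl{\rho}{\pi}+\EV_\rho[g]\ge-\log\EV_\pi[e^{-g}]$, the proofs use three results.
\begin{enumerate}
  \item[(F)] A martingale started at zero, with increments at most $\beta$ in absolute value and predictable quadratic variation at most $\sigma^2$, leaves $[-t,t]$ with probability at most $2\exp(-t^2/(2\sigma^2+2\beta t))$ \cite{freedman1975}.
  \item[(M)] Given probability weights $p_\alpha$, finitely many random vectors $Y_\alpha$ with finite second moments and finite differential entropies can be coupled so that $\dent(\sum_\alpha p_\alpha Y_\alpha)\ge\sum_\alpha p_\alpha\dent(Y_\alpha)$. For two vectors this is the displacement convexity of $-\dent$ \cite{mccann1997}, and the general case follows by induction.
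  \item[(NT)] If $\gamma$ is a centered Gaussian measure and convex sets $K_1,K_2$ satisfy $\int_{K_i}y\,d\gamma(y)=0$, then $\gamma(K_1\cap K_2)\ge\gamma(K_1)\gamma(K_2)$ \cite{nakamura2025}.
\end{enumerate}

\subsection{Proof for Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
For a centered $\rho$ on $C$, the Donsker--Varadhan inequality gives $\dkl{\rho}{\gamma_R}\ge\tau_R(C)$.
Conversely, suppose $\tau_R(C)<\infty$, and work in the range $E$ of $\Sigma_R$; the case $E=\{0\}$ is immediate.
The origin is interior to $C\cap E$ in $E$.
Otherwise some nonzero $\theta\in E$ has $\theta\cdot y\le0$ on $C\cap E$, and its large multiples give $\tau_R(C)=\infty$.
Let $C^k$ be the part of $C\cap E$ within distance $k$ of the origin.
The continuous functions $\theta\mapsto\EV[\ind\{G\in C^k\}e^{\theta\cdot G}]$ increase with $k$ and tend to infinity as $|\theta|\to\infty$ in $E$.
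By compactness and monotone convergence their minima increase to the infimum of their limit, so $\tau_R(C^k)\downarrow\tau_R(C)$.
At a minimizer $\theta$ the gradient vanishes, so the law proportional to $\ind_{C^k}(y)e^{\theta\cdot y}\gamma_R(dy)$ is centered.
Its relative entropy is $\tau_R(C^k)$.
\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:main}}

The proof observes the sum through Gaussian noise, finely enough that the remaining fluctuation fits inside $B_u$.
Given the observation, the problem is quadratic, and the sample and the Gaussian vector have nearly the same cost.
It remains to compare the costs of the random conditional mean.
They agree when every letter is tilted only slightly, and convexity allows the large tilts to be averaged away.

Assume \eqref{eq:hyp}, write $B=B_u$, and set
\[
  \kappa:=\ell\sqrt s/u_{\min}=\varepsilon/\ell^2,\qquad \delta:=\ell\kappa=\varepsilon/\ell
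\]
Let $\Hel(Q_1,Q_2):=n\sum_x(\sqrt{Q_1(x)}-\sqrt{Q_2(x)})^2$.
It is symmetric and at most $n\,\dkl{Q_1}{Q_2}$, so $\Hel(Q,R)\le s$.
For $0<\eta\le1$, the inequality $(y+z)^2\le(1+\eta)y^2+2z^2/\eta$ gives a measure $\nu$ with
\begin{equation}
\label{eq:dominate}
  Q_1\le(1+\eta)Q_2+\nu,\qquad n\,\nu(\cX)\le2\Hel(Q_1,Q_2)/\eta
\end{equation}
A covariance is at most the second moment about any point, so
\begin{equation}
\label{eq:covariance}
  \Sigma_{Q_1}\preceq(1+\eta)\Sigma_{Q_2}+n\sum_x\nu(x)\,(f(x)-\ip{f}{Q_2})(f(x)-\ip{f}{Q_2})^\top
\end{equation}

For a diagonal matrix $M$ with entries $M_j\ge0$ and a distribution $Q'$, define
\[
  \Gamma(Q'):=\tfrac12\log\det(\Id+M\Sigma_{Q'}M),\qquad
  \Pi(\Sigma):=\Sigma^{1/2}(\Id+\Sigma^{1/2}M^2\Sigma^{1/2})^{-1}\Sigma^{1/2}
\]
The measure $e^{-|My|^2/2}\gamma_{Q'}(dy)$ has mass $e^{-\Gamma(Q')}$ and normalizes to $N(0,\Pi(\Sigma_{Q'}))$.
Also $M\Pi(\Sigma)M=\Id-(\Id+M\Sigma M)^{-1}$.

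\begin{lemma}[Weights]
\label{lem:weights}
There is such an $M$ with all $M_j>0$, with $\sum_jM_j^2\le\kappa^2$ and $\Gamma(Q),\Gamma(R)\le s$, and with
\[
  \Pi(\Sigma_{Q'})_{jj}\le16\,u_j^2/\ell^2\quad\text{for all }j
\]
whenever $Q'=R$ or $Q'\le2Q$.
\end{lemma}

\begin{proof}
Let $d=d_R(u/\ell)$ and $\Sigma=\Sigma_Q+\Sigma_R$.
Orthogonal projection onto an optimal space splits $\Sigma_R$ into two positive semidefinite matrices, one of rank at most $d$ and one with diagonal at most $u_j^2/\ell^2$.
Apply \eqref{eq:covariance} with $\eta=1$, and note that $2s\le u_j^2/\ell^2$.
This gives $\Sigma\preceq\Sigma_1+\Sigma_2$ with both terms positive semidefinite, $\operatorname{rank}\Sigma_1\le d$ and $(\Sigma_2)_{jj}\le4u_j^2/\ell^2$.

Maximize $\log\det(\Id+M\Sigma M)-8t$ over the variables $M_j^2\ge0$, where $t=\sum_jM_j^2u_j^2/\ell^2$.
The maximum is attained, because the first term grows logarithmically.
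The derivative of that term in $M_j^2$ is $\Pi(\Sigma)_{jj}$.
At the maximum, therefore, $\Pi(\Sigma)_{jj}\le8u_j^2/\ell^2$, with equality if $M_j>0$.
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M\Sigma M$.
Weyl's inequality gives $\sum_{i>d}\lambda_i\le\tr(M\Sigma_2M)\le4t$, so
\[
  8t=\tr(M\Pi(\Sigma)M)=\sum_i\frac{\lambda_i}{1+\lambda_i}\le d+4t
\]
Hence $t\le d/4$ and $\sum_jM_j^2\le\ell^2d/(4u_{\min}^2)<\kappa^2$.
Then $\lambda_1\le n$ and $\sum_i\log(1+\lambda_i)\le d\log(1+n)+d<s$.
Increasing every $M_j$ slightly keeps these strict inequalities and can only decrease $\Pi(\Sigma)$.
Finally $\Sigma_{Q'}\preceq2\Sigma$ for the stated $Q'$, and the formula for $M\Pi M$ gives $\Pi(\Sigma_{Q'})\preceq\Pi(2\Sigma)\preceq2\Pi(\Sigma)$.
\end{proof}

Fix this $M$.
Any two points of $[0,1]^N$ have images under $M$ at distance at most $\kappa$.
So \eqref{eq:covariance} with $\eta=\delta$ gives, for all $Q_1$ and $Q_2$,
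\begin{equation}
\label{eq:stable}
  \Gamma(Q_1)\le(1+\delta)\,\Gamma(Q_2)+\delta\Hel(Q_1,Q_2)
\end{equation}
The next two lemmas solve the quadratic problem for the sample.
In both, $X(x):=M(f(x)-\ip{f}{Q'})$, and $V$ is its covariance under $Q'$.
Thus $|X|\le\kappa$, $V\preceq\kappa^2\Id$ and $\Gamma(Q')=\frac12\log\det(\Id+nV)$.

\begin{lemma}[Quadratic lower bound]
\label{lem:lower}
Every law $\rho$ on $\cX^n$ with all marginals equal to $Q'$ satisfies
\[
  \TC(\rho)+\tfrac12\EV_\rho|M(S-n\ip{f}{Q'})|^2\ge(1-\delta)\,\Gamma(Q')
\]
\end{lemma}

\begin{proof}
Let $X_1,X_2,\ldots$ be independent copies of $X$ under $Q'$, let $\zeta$ be standard Gaussian in $\RR^N$, and put $U(y)=\frac12\EV[1-\cos(y\cdot(X_1-X_2))]$.
The characteristic function of $X_1$ has modulus $(1-2U)^{1/2}\le e^{-U}$, so
\[
  \EV e^{-|X_1+\cdots+X_n|^2/2}=\EV e^{i\zeta\cdot(X_1+\cdots+X_n)}\le\EV e^{-nU(\zeta)}
\]
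By the Donsker--Varadhan inequality it suffices to bound $-\log\EV e^{-nU(\zeta)}=\int_0^n\EV_{\pi_t}[U]\,dt$ from below, where $\pi_t$ is the symmetric law with density proportional to $e^{-|y|^2/2-tU(y)}$.

The function $e^{-tU}$ is the characteristic function of a symmetric compound Poisson vector $W$.
Hence $\EV e^{-tU(\zeta+a)}=\EV[e^{-|W|^2/2}\cos(a\cdot W)]$ is largest at $a=0$.
A Gaussian change of variables then gives $\EV_{\pi_t}e^{a\cdot y}\le e^{|a|^2/2}$ for all $a$.
Since $\nabla^2U\preceq V$, the Fisher information matrix of $\pi_t$ is at most $\Id+tV$.
By the Cram\'er--Rao inequality its covariance is at least $(\Id+tV)^{-1}\succeq\Id/(1+n)$.
For $|a|\le\kappa$, splitting according to whether $(a\cdot y)^2\le\ell|a|^2$ now gives
\[
  \EV_{\pi_t}(a\cdot y)^4\le\ell|a|^2\,\EV_{\pi_t}(a\cdot y)^2+O(|a|^4e^{-\ell/4})\le2\ell\kappa^2\,\EV_{\pi_t}(a\cdot y)^2
\]
Use this at $a=X_1-X_2$, with $1-\cos z\ge z^2/2-z^4/24$.
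It yields $\EV_{\pi_t}[U]\ge\frac12(1-\delta)\tr(V(\Id+tV)^{-1})$, whose integral over $[0,n]$ is $(1-\delta)\Gamma(Q')$.
\end{proof}

\begin{lemma}[Quadratic upper bound]
\label{lem:upper}
For every distribution $Q'\le2Q$ there is a law $\rho$ on $\cX^n$, depending measurably on $Q'$, with all marginals equal to $Q'$, such that $\rho(S-n\ip{f}{Q'}\notin B/3)\le e^{-\ell}$ and
\[
  \TC(\rho)+\tfrac12\EV_\rho|M(S-n\ip{f}{Q'})|^2\le(1+O(\delta))\,\Gamma(Q')+1
\]
\end{lemma}

\begin{proof}
Let $A_k=(\Id+kV)^{-1}$ and $\theta_0=0$.
Given the past, draw $Z_i$ from the distribution $(1-\theta_{i-1}\cdot X(x))\,Q'(x)$, and set
\[
  \xi_i=X(Z_i)+V\theta_{i-1},\qquad
  \chi_i=\ind\{\max\nolimits_x|\theta_{i-1}\cdot X(x)|\le\delta\},\qquad
  \theta_i=\theta_{i-1}+\chi_iA_{n-i}\xi_i
\]
The vector $\xi_i$ is $Mf(Z_i)$ minus its conditional mean, so $|\xi_i|\le\kappa$ and $|\xi_{i,j}|\le M_j$.
Inductively $|\theta_i\cdot X(x)|\le\delta+\kappa^2\le2\delta$.
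The draws are therefore well defined, and $\xi_i$ has conditional covariance at most $(1+2\delta)V$.
Since $\theta$ is a martingale with mean zero, each $Z_i$ has law exactly $Q'$.
From $\Id-kVA_k=A_k$,
\begin{equation}
\label{eq:feedback}
  M(S-n\ip{f}{Q'})=\sum_i(\xi_i-V\theta_{i-1})=\sum_i\bigl(\chi_iA_{n-i}\xi_i+(1-\chi_i)\xi_i\bigr)
\end{equation}
which equals $\theta_n$ when every $\chi_i$ is one.

We have $A_kVA_k\preceq(1+\kappa^2)(A_k-A_{k+1})$.
So for each $a$ the martingale $a\cdot\theta$ has predictable quadratic variation at most $2a^\top(\Id-A_n)a$.
For $a=X(x)$ this is at most $2\kappa^2$, and the increments are at most $\kappa^2$.
For the martingale $\theta_{i,j}/M_j$ it is at most $32u_j^2/\ell^2$ by Lemma~\ref{lem:weights}.
Writing $A_k\xi=\xi-(\Id-A_k)\xi$ and using $(\Id-A_k)^2\preceq\Id-A_n$ bounds its increments by $1+4\kappa u_j/\ell\le5u_j/\ell^3$.
Apply (F) at the levels $\delta$ and $u_j/3$.
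Outside an event of probability $2(K+N)e^{-\ell^2/O(1)}\le e^{-\ell}$, every $\chi_i$ is one and $S-n\ip{f}{Q'}\in B/3$.

The chain rule and the orthogonality of martingale increments give
\[
  \TC(\rho)\le\frac{1+O(\delta)}2\sum_i\EV[\theta_{i-1}^\top V\theta_{i-1}]
  =\frac{1+O(\delta)}2\sum_i(n-i)\,\EV[\chi_i\,\xi_i^\top A_{n-i}VA_{n-i}\xi_i]
\]
By \eqref{eq:feedback}, $\EV|M(S-n\ip{f}{Q'})|^2\le\sum_i\EV[\chi_i|A_{n-i}\xi_i|^2]+n\kappa^2e^{-\ell}$.
Since $A_k(\Id+kV)A_k=A_k$, the left side of the claim is at most $\frac12(1+O(\delta))\sum_{k=0}^{n-1}\tr(A_kV)+1$.
Finally $\tr(A_kV)\le(1+\kappa^2)\log\det(\Id+A_kV)$, and these logarithms sum to $2\Gamma(Q')$.
\end{proof}

A \emph{plan} is a random pair $(Y,v)$ of the following kind.
The observation $Y\in\RR^N$ has finite second moment and finite differential entropy.
The displacement $v\in\RR^{\cX}$ of the counts is bounded, with $\sum_xv(x)=0$ and $\EV v=0$.
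The plan \emph{lies in} a set if $\ip{f}{v}$ does so almost surely.
Put
\[
  \cE(Y,v):=\tfrac12\EV|Y-M\ip{f}{v}|^2-\dent(Y)+\tfrac N2\log(2\pi)
\]

\begin{lemma}[Noisy label]
\label{lem:label}
Let $(Y,v)$ be a plan, and let $\xi$ be a random element with law $\rho$ and conditional law $\rho_{Y,v}$.
Let $X\in\RR^N$ be a square-integrable function of $\xi$ with $\EV[X\mid Y,v]=\ip{f}{v}$.
For every law $\pi$,
\[
  \dkl{\rho}{\pi}\le\cE(Y,v)+\EV\,\dkl{\rho_{Y,v}}{\pi}+\tfrac12\EV|M(X-\ip{f}{v})|^2
\]
Equality holds if $v$ is a function of $Y$ and $Y-MX$ is standard Gaussian and independent of $\xi$.
\end{lemma}

\begin{proof}
Compare the law of $(\xi,Y)$ with the law under which $\xi\sim\pi$ and $Y\mid\xi\sim N(MX,\Id)$.
Conditioning on $\xi$ shows that their relative entropy is at least $\dkl{\rho}{\pi}$, with equality in the stated case.
Conditioning on $Y$ shows that it equals $\EV\,\dkl{\law(\xi\mid Y)}{\pi}-\dent(Y)+\frac12\EV|Y-MX|^2+\frac N2\log(2\pi)$.
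Conditioning also on $v$ can only increase the first term.
The square splits into $\EV|Y-M\ip{f}{v}|^2+\EV|M(X-\ip{f}{v})|^2$ by orthogonality.
\end{proof}

A displacement has a quadratic cost and a truncated cost,
\[
  q_{Q'}(v):=\sum_x\frac{v(x)^2}{2nQ'(x)},\qquad
  \Phi_{Q'}(v):=\sum_x\sup_{|t|\le\delta}\Bigl(t\,v(x)-\tfrac12nQ'(x)t^2\Bigr)
\]
with $0/0=0$.
The second is quadratic in $v(x)$ while $|v(x)|\le\delta nQ'(x)$ and linear beyond.
They satisfy
\begin{equation}
\label{eq:huber}
  \Phi_{Q'}\le q_{Q'},\qquad
  \Phi_{Q}(n(Q'-Q))\le(1+\delta)\,n\,\dkl{Q'}{Q},\qquad
  \Phi_{Q_2}\le(1+\delta)\Phi_{Q_1}+\delta\Hel(Q_1,Q_2)
\end{equation}
The middle bound holds because $(1+z)\log(1+z)-z$ is convex, with second derivative at least $1/(1+\delta)$ on $[-\delta,\delta]$.
For the last, test the supremum for $Q_1$ at $t/(1+\delta)$ and use \eqref{eq:dominate} with $\eta=\delta$.

If $W$ is centered and $y$ lies in the range of $\Sigma$, then, with $\Sigma^+$ the pseudoinverse,
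\begin{equation}
\label{eq:shift}
  \dkl{\law(y+W)}{N(0,\Sigma)}=\tfrac12y^\top\Sigma^+y+\dkl{\law(W)}{N(0,\Sigma)}
\end{equation}

\begin{lemma}[From plans to Gaussian vectors]
\label{lem:gauss}
Let $Q'\in\{Q,R\}$, and let $(Y,v)$ be a plan in which $v$ vanishes off the support of $Q'$.
Then $\cE(Y,v)+\frac12\EV q_{Q'}(v)\ge-2s$.
If $Q'=R$ and the plan lies in a closed convex set $C'$, then
\[
  \tau_R(C'+B/3)\le\cE(Y,v)+\EV q_R(v)+\Gamma(R)+\log2
\]
\end{lemma}

\begin{proof}
Since $v$ sums to zero, $\theta\cdot\ip{f}{v}\le\frac12\theta^\top\Sigma_{Q'}\theta+q_{Q'}(v)$ for all $\theta$.
So $y=\ip{f}{v}$ lies in the range of $\Sigma_{Q'}$, and $\frac12y^\top\Sigma_{Q'}^+y\le q_{Q'}(v)$.
Apply Lemma~\ref{lem:label} and \eqref{eq:shift} to $\xi=X=\ip{f}{v}+W$, with $W$ independent of the plan.

For the first claim take $\pi=N(0,2\Sigma_{Q'})$ and $W\sim N(0,\Pi(2\Sigma_{Q'}))$.
Then $\dkl{\law(W)}{\pi}+\frac12\EV|MW|^2=\frac12\log\det(\Id+2M\Sigma_{Q'}M)\le2s$, and the claim follows because relative entropy is nonnegative.

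For the second take $\pi=\gamma_R$, and let $W$ have the law $N(0,\Pi(\Sigma_R))$ conditioned on $B/3$.
This symmetric set has probability at least $1/2$ by Lemma~\ref{lem:weights}, so $\dkl{\law(W)}{\pi}+\frac12\EV|MW|^2\le\Gamma(R)+\log2$.
The vector $X$ is centered, bounded and in $C'+B/3$, and Lemma~\ref{lem:primal} applies.
\end{proof}

The last lemma removes the large tilts.
They move few draws, so a short label describes their effect on all the statistics.
Convexity then permits averaging over the label.

\begin{lemma}[Clipping]
\label{lem:clip}
Let $Q'\in\{Q,R\}$.
Let $(Y,v)$ be a plan in a closed convex set $C'$ such that
\[
  \EV|Y-M\ip{f}{v}|^2\le N,\qquad \cE(Y,v)+(1-4\delta)\,\EV\Phi_{Q'}(v)\le T\le3s
\]
Then there is a plan $(Y',v')$ in $C'+B/3$ with $|v'|\le4\delta nQ'$, with $\EV q_{Q'}(v')=O(s)$, and with
\[
  \cE(Y',v')+\EV q_{Q'}(v')\le T+O(\delta s+1)
\]
\end{lemma}

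\begin{proof}
Drop the subscript $Q'$, and let $Fw=\sum_xw(x)(f(x)-\ip{f}{Q'})$.
This equals $\ip{f}{w}$ when $w$ sums to zero.
Write $v=v^\flat+\beta$, where $v^\flat(x)$ is the point of $[-\delta nQ'(x),\delta nQ'(x)]$ nearest to $v(x)$.
Then $\Phi(v)=q(v^\flat)+\delta\|\beta\|_1$.
Put $J=\EV\|\beta\|_1$ and $k=\lceil\kappa\|\beta\|_1\rceil$.

\emph{The label.}
Given $(Y,v)$, round each $\kappa\beta(x)$ independently and without bias to an adjacent integer $U(x)$, and let $e=\beta-U/\kappa$.
Conditionally on $(Y,v)$, the vector $e$ is centered, $\EV\|U\|_1=\kappa\|\beta\|_1$ and $\sum_x\Var U(x)\le\kappa\|\beta\|_1$.
In particular $\EV|MFe|^2\le\kappa\|\beta\|_1$.
By (F), with conditional probability at least $1-2Ne^{-\ell/4}\ge1-1/(2N)$,
\begin{equation}
\label{eq:round}
  \|Fe\|_\infty\le r(k):=(\sqrt{k\ell}+\ell)/\kappa
\end{equation}
For each value of $(Y,v)$, condition the rounding on \eqref{eq:round}.
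This leaves the law of $(Y,v)$ unchanged and multiplies expectations of nonnegative variables by at most $1+1/N$.

The label $\alpha=(U,k)$ takes finitely many values.
Comparing its law with the distribution proportional to $(2K)^{-\|U\|_1}2^{-k}$, whose normalizing constant is $O(1)$, bounds its entropy by $O(\kappa J\log(2K)+1)$.
Set $\tilde Y=Y-MFU/\kappa$, so that $\tilde Y-MFv^\flat=Y-MFv+MFe$.
Then
\begin{equation}
\label{eq:labelcost}
\begin{aligned}
  \EV|\tilde Y-MFv^\flat|^2&\le(1+1/N)(\EV|Y-MFv|^2+\kappa J)\le\EV|Y-MFv|^2+1+2\kappa J\\
  \dent(\tilde Y\mid\alpha)&=\dent(Y\mid\alpha)\ge\dent(Y)-O(\kappa J\log(2K)+1)
\end{aligned}
\end{equation}

\emph{The average.}
Let $p_\alpha$ be the probability of the label $\alpha$, and let $(\tilde Y_\alpha,v_\alpha,e_\alpha)$ have the conditional law of $(\tilde Y,v,e)$ given that label.
Couple these triples so that the $\tilde Y_\alpha$ satisfy (M).
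Define
\[
  w=\sum_\alpha p_\alpha v_\alpha^\flat-\EV v^\flat,\qquad
  v'=w-\Bigl(\sum_xw(x)\Bigr)Q',\qquad
  Y'=\sum_\alpha p_\alpha\tilde Y_\alpha-MF\,\EV v^\flat
\]
Then $(Y',v')$ is a plan, $\ip{f}{v'}=Fw$, and $|v'|\le4\delta nQ'$.
Averaging, centering and the projection $w\mapsto v'$ each reduce the expected value of $q$.
Jensen's inequality, (M) and \eqref{eq:labelcost} control $\cE$.
Since $\delta=\ell\kappa$ and $c_0$ is large,
\begin{equation}
\label{eq:trade}
  \EV q(v')\le\EV\Phi(v)-\delta J,\qquad \cE(Y',v')\le\cE(Y,v)+\delta J/4+O(1)
\end{equation}

\emph{The cost.}
The first claim of Lemma~\ref{lem:gauss}, applied to $(Y',v')$, gives with \eqref{eq:trade} that $\cE(Y,v)+\frac12\EV\Phi(v)\ge-O(s)$.
Subtracting this from the hypothesis shows $\EV\Phi(v)=O(s)$.
So $\delta J$ and $\EV q(v')$ are $O(s)$, and adding the two parts of \eqref{eq:trade} gives the stated cost.

\emph{The constraint.}
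We have $v^\flat=v-e-U/\kappa$, where $U$ is fixed by the label and $\EV v=0$.
The terms in $U$ therefore cancel in $w$:
\[
  Fw=\sum_\alpha p_\alpha Fv_\alpha-\sum_\alpha p_\alpha Fe_\alpha+\EV Fe
\]
The first sum lies in $C'$ by convexity.
By \eqref{eq:round}, the rest has supremum norm at most
\[
  2\,\EV r(k)\le2(\sqrt{\delta J+\ell}+\ell)/\kappa=O\bigl(1/\ell+1/\sqrt s\,\bigr)\,u_{\min}
\]
This is at most $u_{\min}/3$, since $s\ge\ell\ge c_0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:convex}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both parts $Y=MX+\zeta$, where $\zeta$ is an independent standard Gaussian vector, and $v$ is a function of $Y$ with $\ip{f}{v}=\EV[X\mid Y]$.
Then $Y-M\ip{f}{v}=\EV[\zeta\mid Y]$ has second moment at most $N$, as Lemma~\ref{lem:clip} requires.
In both parts $X\in C_Q$, so the plan lies in $C_Q$ by convexity.

(i) Draw the sample from $\rho$ and let $X=S-n\ip{f}{Q}$.
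Its conditional law $\rho_Y$ is exchangeable, with a marginal $Q_Y$.
Take $v=n(Q_Y-Q)$.
The equality in Lemma~\ref{lem:label} at $\pi=Q^{\otimes n}$, followed by \eqref{eq:chain} and Lemma~\ref{lem:lower}, gives
\[
  \TC(\rho)\ge\cE(Y,v)+\EV\bigl[n\,\dkl{Q_Y}{Q}+(1-\delta)\,\Gamma(Q_Y)\bigr]
\]
Since $\Hel(Q_Y,R)\le2n\,\dkl{Q_Y}{Q}+2s$, inequality \eqref{eq:stable} gives
\[
  (1-\delta)\,\Gamma(Q_Y)\ge\Gamma(R)-4\delta s-2\delta n\,\dkl{Q_Y}{Q}
\]
By \eqref{eq:huber}, $(1-2\delta)\,n\,\dkl{Q_Y}{Q}\ge(1-4\delta)\Phi_R(v)-\delta s$.
Therefore
\[
  \cE(Y,v)+(1-4\delta)\,\EV\Phi_R(v)\le\TC(\rho)-\Gamma(R)+5\delta s
\]
Lemma~\ref{lem:clip} with $Q'=R$, and then Lemma~\ref{lem:gauss}, give $\tau_R(C_Q+2B/3)\le\TC(\rho)+O(\delta s+1)$.
The error is at most $\varepsilon s+\ell$ when $c_0$ is large.

(ii) By Lemma~\ref{lem:primal} there is a bounded centered vector $X\in C_Q$ with $\dkl{\law(X)}{\gamma_R}\le\tau_R(C_Q)+1$.
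Let $y=\EV[X\mid Y]$ and take $v(x)=nR(x)\,(f(x)-\ip{f}{R})^\top\Sigma_R^+y$.
Then $\ip{f}{v}=y$ and $q_R(v)=\frac12y^\top\Sigma_R^+y$.
Use the equality in Lemma~\ref{lem:label} at $\pi=\gamma_R$, then \eqref{eq:shift}, then the Donsker--Varadhan inequality for the conditional law of $X-y$.
This gives the first inequality in
\[
  \tau_R(C_Q)+1-\Gamma(R)\ \ge\ \cE(Y,v)+\EV q_R(v)\ \ge\ \cE(Y,v)+(1-\delta)\,\EV\Phi_Q(v)-\delta s
\]
and \eqref{eq:huber} gives the second.
Lemma~\ref{lem:clip} with $Q'=Q$ produces a plan $(Y',v')$ in $C_Q+B/3$, with $|v'|\le4\delta nQ$, $\EV q_Q(v')=O(s)$ and
\[
  \cE(Y',v')+\EV q_Q(v')\le\tau_R(C_Q)-\Gamma(R)+O(\delta s+1)
\]
The random distribution $Q'=Q+v'/n$ satisfies $n\,\dkl{Q'}{Q}\le(1+O(\delta))\,q_Q(v')$.
By \eqref{eq:stable} it also satisfies $\Gamma(Q')\le(1+4\delta)\Gamma(Q)\le\Gamma(R)+O(\delta s)$.
Given the plan, draw a sample from the law that Lemma~\ref{lem:upper} assigns to $Q'$, and let $\rho$ be its unconditional law.
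All marginals of $\rho$ equal $Q$, because $\EV v'=0$, and $\rho(S\in C+B)\ge1-e^{-\ell}$.
Lemma~\ref{lem:label} at $\pi=Q^{\otimes n}$, with \eqref{eq:chain}, gives
\[
  \TC(\rho)\le\cE(Y',v')+\EV\bigl[n\,\dkl{Q'}{Q}+(1+O(\delta))\Gamma(Q')+1\bigr]\le\tau_R(C_Q)+O(\delta s+1)
\]
Let $A=-\log\Prob_P(S\in C+B)$.
Data processing and \eqref{eq:chain} give $(1-e^{-\ell})A\le n\,\dkl{Q}{P}+\TC(\rho)+\log2$.
The event is nonempty, so $A\le n\log(1/p_{\min})\le e^\ell$.
Hence $e^{-\ell}A\le1$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sandwich}]
The lower bound is part (i) at $\rho=\muA$.
For the upper bound apply part (ii) to $C'$, use $C'+B_u\subseteq C$, and subtract the rate in \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
By symmetry $\EV[\ind\{G\in C\}e^{\theta\cdot G}]\ge\EV[\ind\{G\in C\cap(-C)\}\cosh(\theta\cdot G)]$, which gives $\tau_R\le\phi_R$.

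For the other bound, the proof of Lemma~\ref{lem:primal} allows us to assume that $G$ is nondegenerate and that $C$ is compact with the origin in its interior.
The function $\theta\mapsto\EV[\ind_C(G)e^{\theta\cdot G}]$ is then strictly convex with a minimizer $\theta_*$.
Let $D_k(t)=\{z\in\RR^k:\|z\|_\infty\le(1+t/k)/k\}$, and let $\psi_k(t)$ be the standard Gaussian measure of $D_k(t)$ divided by that of $D_k(0)$.
Both $\psi_k(t)$ and $1+\int_0^t\psi_k$ tend to $e^t$ locally uniformly.
For large $k$ the function $\theta\mapsto\EV[\ind_C(G)(1+\int_0^{\theta\cdot G}\psi_k)]$ therefore has a local minimizer $\theta_k$, with $\theta_k\to\theta_*$.
There $\EV[\ind_C(G)\psi_k(\theta_k\cdot G)\,G]=0$.
It follows that the convex sets
\[
  \{(y,z,z'):y\in C,\ z\in D_k(\theta_k\cdot y)\},\qquad\{(y,z,z'):-y\in C,\ z'\in D_k(-\theta_k\cdot y)\}
\]
are centered for the product of $\gamma_R$ and the standard Gaussian measure on $\RR^{2k}$.
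By (NT),
\[
  \EV\bigl[\ind_{C\cap(-C)}(G)\,\psi_k(\theta_k\cdot G)\,\psi_k(-\theta_k\cdot G)\bigr]\ge\EV\bigl[\ind_C(G)\,\psi_k(\theta_k\cdot G)\bigr]^2
\]
Letting $k\to\infty$ gives $e^{-\phi_R(C)}\ge e^{-2\tau_R(C)}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:poly}}

\begin{proof}[Proof of Proposition~\ref{prop:bracket}]
The conditional variance of $G_j$ given other coordinates is $n$ times the residual variance of $f_j$ against the span of the corresponding statistics.
So an $m$-separated sequence shorter than $d(2m)$ can be extended.

Take such a sequence of length $k$ and a centered bounded vector $X\le m$ with finite relative entropy from the law of $G$.
Each $m_j-X_j$ is nonnegative with mean $m_j$, so the $k$ selected coordinates have joint differential entropy at most $\sum_j\log(em_j)$.
Their Gaussian density is at most $\prod_j(2\sqrt{2\pi}\,m_j)^{-1}$.
The relative entropy is therefore at least $k\log(2\sqrt{2\pi}/e)\ge k/2$, and Lemma~\ref{lem:primal} applies.

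For the upper bound let $d=d(m/\ell)$.
Projection writes $G=G'+G''$ with independent terms.
Here $\Var G''_j\le m_j^2/\ell^2$, and $G'$ is a linear image of a standard Gaussian $\zeta\in\RR^d$ with $|G'_j|\le\sqrt n\,|\zeta|$.
The event $G''\in B_m/2$ has probability at least $1/2$.
The event $|\zeta|\le1/(2\sqrt n)$ has probability at least $(3\sqrt{nN})^{-d}$ and forces $G'\in B_m/2$.
Hence $\phi(m)\le\ell(1+d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Since $d(\sqrt n\,\ind)=0$, the hypotheses give $\Theta(4)\le\Lambda\sqrt n$ and $\Theta(1/(4\ell))\le4\Lambda\ell\sqrt n$.

For the upper bound, choose $u$ with $\sigma:=I(b-u)-I(b)+d(u/(4\ell))\le\Theta(1/(4\ell))+1$.
Put
\[
  s=4\ell(\sigma+1)+\Lambda^2\ell^7,\qquad y=4\ell^3\sqrt s,\qquad u'=(u+y\ind)/4
\]
Then $s\le n$, $y\le n/\Lambda$ and $\Lambda y\le s$.
Let $Q$ attain $I(b-2u')$.
Convexity of $I$ and Proposition~\ref{prop:bracket} give
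\[
  n\,\dkl{Q}{P}-I(b)+\tau(u')\le\tfrac12(\sigma+\Lambda y)+\ell(1+\sigma)\le s
\]
With the Pythagorean inequality, this verifies the hypotheses of Theorem~\ref{thm:main}(ii) for $R=\Qs$, the box $B_{u'}$ and the thresholds $b-u'$.
Hence $\cG\le s+\varepsilon s+\ell\le3s$, which implies the stated bound.

For the lower bound we may assume $\cG<\Lambda\sqrt n$.
Put $k=\lceil8(\cG+\ell)\rceil\le n$, $y=\ell^6\sqrt k\le n/\Lambda$ and $m=m_{\cA}+y\ind$.
Suppose that $d(2m)\ge k$, and keep only the $k$ statistics of an $m$-separated sequence.
Their Gaussian cost at the margins $m$ is at least $k/2$.
Apply Theorem~\ref{thm:main}(i) to these statistics, with $\rho=\muA$, $R=\Qs$, $u=y\ind$ and $s=\ell(1+k)$.
Its hypotheses hold by \eqref{eq:gap}, and $\varepsilon s\le k/8$.
It bounds the same cost by $\cG+k/8+\ell\le k/4$, a contradiction.
So $d(2m)<k$.
Since $I(b-m_{\cA})\le n\,\dkl{\om}{P}\le I(b)+\cG$, the choice $u=m/2$ gives
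\[
  \Theta(4)\le\tfrac12\cG+\tfrac12\Lambda y+k\le\tfrac12\cG+\tfrac54k+\tfrac14\Lambda^2\ell^{12}\le12\,\cG+\Lambda^2\ell^{12}\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Let $\Psi(z)=\inf_{m\ge0}\{I(b+z-m)-I(b)+\tau(m)\}$.
This function is convex and nonincreasing, and $\Psi(0)=\Psi\ge0$.
The choice $m=a$ and Proposition~\ref{prop:bracket} give $\Psi\le\Psi(-a)\le s^{1+o(1)}$.
Put $t=s^{-c}$ and $u=ta$.
By convexity,
\begin{equation}
\label{eq:shiftcost}
  0\le\Psi-\Psi(u)\le\Psi(-u)-\Psi\le t\,\Psi(-a)\le s^{1-c+o(1)}
\end{equation}
We use Theorem~\ref{thm:main} with $R=\Qs$, this $u$, and the size parameter
\[
  s_1=4(\Psi(-a)+\ell)+\ell(1+d(u/\ell))\le s^{1+o(1)}t^{-p}
\]
Since $s^{-1/2}=t^{2+3p/2}$, we have $\varepsilon\le\ell^3\sqrt{s_1}/(ts)\le t^{1+p}s^{o(1)}\to0$.
The error $\eta:=\varepsilon s_1+\ell$ is therefore at most $s^{1-c+o(1)}$.

Choose $m$ within one of the infimum defining $\Psi(-u)$, and let $Q$ attain $I(b-u-m)$.
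The Pythagorean inequality gives $n\,\dkl{Q}{\Qs}+\tau(m)\le\Psi(-u)+1\le s_1$.
Part (ii) at the thresholds $b-u$ yields $\cG\le\Psi(-u)+1+\eta$.
In particular $\cG\le s_1$ for large $s$.
By \eqref{eq:gap}, part (i) then applies to $\muA$ and gives $\tau(m_{\cA}+u)\le\TC(\cA)+\eta$.
Taking $m=m_{\cA}+u$ in the definition of $\Psi(u)$ and using \eqref{eq:split},
\[
  \Psi(u)\ \le\ \cG-\TC(\cA)+\tau(m_{\cA}+u)\ \le\ \cG+\eta\ \le\ \Psi(-u)+1+2\eta
\]
By \eqref{eq:shiftcost}, every term of this chain is $\Psi+O(s^{1-c+o(1)})$.
Both formulas follow.
\end{proof}

\subsection{Proof for Section~\ref{sec:dominance}}

\begin{proof}[Proof of Corollary~\ref{cor:dominance}]
Constants here may depend on $r$.
The form of $P$ gives, for every $Q$,
\begin{equation}
\label{eq:example}
  n\,\dkl{Q}{P}-n\,\dkl{R}{P}=n\,\dkl{Q}{R}+|T|^{-1}\sum_j\bigl(b_j-n\ip{f_j}{Q}\bigr)
\end{equation}
so $\Qs=R$.
Every $f_j$ vanishes on $\{x_1>L/2\}$ and has mean at least $4^{-r}$ under $R$.
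Mixing $R$ with weight $4^ry/n$ of $R(\cdot\mid x_1>L/2)$ therefore shows $I(b-y\ind)-I(b)=O(y)$ for $y\le4^{-r}n$.

Expand functions on $\{1,\ldots,L\}$ in the Haar basis, with the constants as level zero.
Level $k$ has dimension at most $2^k$, and the indicator of an initial segment has squared norm at most $2^{-k}$ in it.
The tensor products of levels split $L^2(R)$ into $\beta=(1+\log_2L)^r$ orthogonal blocks.
A block of total level $k$ has dimension at most $2^k$, and each $f_j$ has squared norm at most $2^{-k}$ in it.
Keeping the blocks with $2^k\le\beta n/y^2$ shows $d(y\ind)\le\beta^2n/y^2$ for all $y>0$.

Theorem~\ref{thm:second} therefore applies with $\ell=O(\log n)$, $s=n^{1/3}$, $a=s\ind$ and $p=2$.
Its errors are $n^{3/10+o(1)}$, and $\TC(\cA)\le\cG\le n^{1/3+o(1)}$.
It remains to prove $\tau(m)\ge n^{1/3-o(1)}$ for $m=m_{\cA}+n^{3/10}\ind$.

By \eqref{eq:example} and \eqref{eq:split}, the average of $m$ over $T$ is at most $y:=\cG+n^{3/10}$.
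So some line of $T$ in the first coordinate direction contains at least $L/8$ points with $m_j\le2y$.
Take every $h$th of them in increasing order, where $h=\lceil4^{r+2}y^2\rceil+1$.
For a selected $j$ after the first, the earlier selected statistics all vanish outside the preceding orthant.
Outside that orthant, $f_j$ equals one on a set of mass at least $4^{1-r}h/L$ and zero on a set of mass at least $1/2$.
The conditional variance of $G_j$ is thus at least $n\,4^{1-r}h/(2L)\ge4^{-r}h>(4y)^2$.
The first selected coordinate has variance of order $n$, which also exceeds $(4y)^2$ for large $n$.
The sequence is therefore $m$-separated, and Proposition~\ref{prop:bracket} gives $\tau(m)\ge L/(16h)\ge n^{1/3-o(1)}$.
\end{proof}

\end{document}
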